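# From Recovery to Memorization: The Batch Size at Which Diagonal Muon and Adam Lose Their Simplicity Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Small batches help sign-based optimizers such as Muon find simple solutions. A recent explanation replaces mini-batch noise by strong isotropic noise and derives an $L_{1+1/L}$ bias in diagonal linear networks of depth $L$. It leaves open how small the batch must be and what a larger batch costs. We answer both questions for these networks, trained by Muon or Adam on true mini-batches of a fixed dataset, in the limit of small steps and small initialization.

Take $n$ Gaussian samples in dimension $d$ and a $k$-sparse target with entries of equal size. We prove that the training loss falls to $o(1)$ and that the test error is then $(\rho/(1+\rho))^2+o(1)$. The ratio $\rho$ is explicit in the batch size $B$, the depth and the momentum parameters. There are two critical batch sizes. Beyond $B\asymp k$ the $L_{1+1/L}$ description fails and features are learned in parallel. Recovery survives up to $B_\star=n(nk/d^2)^{1/L}$, and beyond this scale the network memorizes the data and learns nothing. The proof combines a Gaussian approximation of the mini-batch gradient, uniform over residuals, with a maximum principle for spurious coordinates.

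## 1 Introduction

An overparameterized network can fit its training set with a few useful features or with a great many useless ones. The optimizer decides which happens. For Muon (Jordan et al., 2024) and Adam (Kingma & Ba, 2015), the decision depends on the batch size even when the learning rate is infinitesimal.

Jacobs & Burkholz (2026) proposed a mechanism for this. Noise smooths the sign operator, so the expected update becomes proportional to the gradient. On deep diagonal networks this gives a mirror flow with an $L_{1+1/L}$ potential. In their experiments, small batches recover a sparse target that full-batch training misses. Their theory, however, postulates isotropic noise and lets its strength tend to infinity. It contains neither a batch size nor a test error. At which batch size is the simplicity bias lost?

In this work we compute the whole transition. For example, for Muon with momentum $\beta_1$ and $k\ll B\ll n$, the test error is asymptotically
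$$
\Big(\frac{\rho}{1+\rho}\Big)^2,\qquad 
\rho\sim \mathbb E|g|^{L+1}\Big(\frac2\pi\cdot\frac{1+\beta_1}{1-\beta_1}\cdot\frac{B}{B_\star}\Big)^{L/2},\qquad B_\star=n\Big(\frac{nk}{d^2}\Big)^{1/L},
$$
where $g\sim N(0,1)$.

The reason is a race between two groups of coordinates. A useful coordinate has a gradient of relative size $k^{-1/2}$, so its speed saturates once $B\gg k$. A useless coordinate has a gradient of relative size $n^{-1/2}$, caused by chance correlation with the labels. Its speed keeps growing like $\sqrt{B/n}$. Past $B\asymp k$, a larger batch therefore accelerates only memorization.

**Contributions.**

- **The smoothing mechanism holds for true mini-batches.** Theorem 4.3 identifies the expected update of Muon and Adam simultaneously for all delocalized residuals. It therefore applies when the same data are reused for many epochs.
- **An exact test error.** Theorem 5.1 gives the training trajectory at every depth, for batch sizes from an arbitrarily small power of $n$ up to the full batch.
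- **A sharp threshold.** Theorem 5.3 locates the boundary between recovery and memorization, also for targets with unequal entries. The sample size needed for recovery grows like $B^{L/(L+1)}$ once $B\ge k$.
- **Recovery without sequential learning.** For batch sizes between $k$ and $B_\star$, the features are learned in parallel and the target is still recovered.

## 2 Related Work

**Simplicity bias and diagonal networks.** Gradient descent on diagonal networks recovers sparse vectors from small initialization (Vaškevičius et al., 2019; Woodworth et al., 2020). For SGD, the batch size matters only at a finite step size (Even et al., 2023). Full-batch Muon learns modes in parallel (Dragutinović et al., 2026; Rhee et al., 2026). We take the balance law of sign descent from Jacobs et al. (2026), who also observed that small batches aid recovery, and the smoothing mechanism from Jacobs & Burkholz (2026). That many weak coordinates can absorb a signal is known for minimum-norm interpolators (Muthukumar et al., 2020; Donhauser et al., 2022). We have no such variational description of the mini-batch solution, so we follow the trajectory.

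**Batch size and generalization.** The large-batch generalization gap was documented by Keskar et al. (2017). The closest theorem we know is that of Tang et al. (2025). For a convolutional network with weight decay and sparse noise patches, they show that Adam fails when $n/B$ is bounded and succeeds when $n/B$ is large. Our data are dense, our threshold depends polynomially on the dimension, and we obtain the error throughout the transition. Baek et al. (2025) and Li et al. (2026) study how batches affect margin maximization. Braun et al. (2026) study overfitting by full-batch spectral descent.

**Stochastic sign methods.** The error-function drift under Gaussian noise, including its $\sqrt B$ growth and saturation, appears in Compagnoni et al. (2025) and Srećković et al. (2025). Xiao et al. (2024) and Paquette et al. (2026) derive high-dimensional risk curves for linear models trained on fresh samples. Memorization cannot occur in that setting.

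## 3 Preliminaries

**Diagonal networks.** Let $X\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries $x_{ij}$, and let $y=X\theta^*$. We train $\theta=u_1\odot\cdots\odot u_L$, with $L\ge2$, on $\mathcal L(\theta)=\frac1{2n}\|X\theta-y\|^2$. This is deep matrix factorization with diagonal measurements and diagonal initialization. The matrix sign then acts entrywise, and sparsity is rank. The test error is $\|\theta-\theta^*\|^2$. Write
$$A=X/\sqrt n,\quad r=A(\theta^*-\theta),\quad \hat r=r/\|r\|,\quad q=A^\top\hat r=-\nabla\mathcal L/\sqrt{2\mathcal L}.$$

**Batch noise.** Each step draws a batch $\mathcal B$ of $B$ indices uniformly with replacement. Coordinate $j$ of the negative batch gradient is a positive multiple of
$$G_j=\sqrt{n/B}\,\sum_{i\in\mathcal B}\hat r_ix_{ij},\qquad\text{with mean }\ \mu_j:=\sqrt B\,q_j .$$

**Optimizers.** Put $a_p=(1-\beta_1)\beta_1^p$ and $b_p=(1-\beta_2)\beta_2^p$. Given the current and past gradients $g_0,g_1,\dots$ of one coordinate, the two update rules are
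$$\phi_{\rm Muon}=\operatorname{sign}\Big(\sum_pa_pg_p\Big),\qquad \phi_{\rm Adam}=\frac{\sum_pa_pg_p}{(\sum_pb_pg_p^2)^{1/2}} .$$
We take $0\le\beta_1<1$, and for Adam $0<\beta_2<1$ and $\beta_1\le\beta_2$. Diagonal Muon is also known as Signum (Bernstein et al., 2018). The case $\beta_1=0$ gives signSGD and RMSProp.

Let $F_j=\mathbb E\,\phi(G_j^{(0)},G_j^{(1)},\dots)$, where the $G_j^{(p)}$ come from independent batches. Both rules are odd and scale invariant, so layer $l$ has expected velocity $\operatorname{sign}(\prod_{l'\ne l}u_{l'})\odot F$. Start from $u_1=0$ and $u_2=\dots=u_L=\alpha\mathbf 1$, and put $w=u_1$. The chain rule gives the balance law $u_l=|w|+\alpha$ for $l\ge2$. Letting $\alpha\to0$ gives our object of study.

**Definition 3.1 (Expected flow).** Let $\mathcal F(r)$ be the set of vectors $F$ obtained when $\operatorname{sign}(0)$ may take any value in $[-1,1]$. For the full batch, written $B=\infty$, take $F_j=\operatorname{sign}(q_j)$ with the same convention. Put $\mathcal F(0)=[-1,1]^d$. An *expected flow* is an absolutely continuous path with
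$$w_0=0,\qquad \dot w\in\mathcal F(r)\ \text{ a.e.},\qquad \theta=\psi(w),\quad \psi(x):=x|x|^{L-1}.$$

Expected flows exist because $\mathcal F$ is upper semicontinuous with compact convex values (Aubin & Cellina, 1984). Our theorems hold for all of them. They transfer to the stochastic iteration in the balanced parameterization as follows.

**Proposition 3.2 (Small steps).** *Fix data with nonzero entries and $B<\infty$. Run either optimizer with step size $\eta$ on $w\mapsto\mathcal L(w\odot(|w|+\alpha)^{L-1})$ from $w=0$, counting each step as time $\eta$. Stop at a fixed time, or earlier if the loss reaches a fixed positive level. As $\eta\to0$ and then $\alpha\to0$, the uniform distance from this path to the set of expected flows tends to zero in probability.*

Proof. See Appendix A. $\square$

**Assumption 3.3.** Fix $L,\beta_1,\beta_2$ and an arbitrarily small $c\in(0,1)$. As $n\to\infty$,
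$$k\le n^{1-c},\qquad n^{1+c}\le d\le n^{1/c},\qquad n^c\le B\le\infty .$$
The target is deterministic, has support $S$ of size $k$, and satisfies $\|\theta^*\|=1$ and $\|\theta^*\|_\infty\le1/(c\sqrt k)$.

This assumption is in force from now on. We call the target *flat* if $|\theta_j^*|=k^{-1/2}$ on $S$. Constants $C$, and those implicit in $\asymp$, depend only on $c,L,\beta_1,\beta_2$. "With high probability" means with probability $1-o(1)$ over $X$.

## 4 Mini-batch Dynamics

We first describe how each optimizer responds to Gaussian noise. We then show that true mini-batches produce the same response.

**Definition 4.1 (Response).** Let $\Phi(\mu)=\mathbb E\,\phi(\mu+g_0,\mu+g_1,\dots)$ for independent standard Gaussians $g_p$. Put $f(x)=\Phi(\sqrt B\,x)$, with $f=\operatorname{sign}$ if $B=\infty$. The typical speeds on and off the support are
$$v_k=f(k^{-1/2}),\qquad v_n=f(n^{-1/2}).$$

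For Muon, $\Phi(\mu)=\operatorname{erf}(\mu\sqrt{\Gamma/2})$ with $\Gamma=(1+\beta_1)/(1-\beta_1)$. Adam's response is a mixture of such functions.

**Lemma 4.2.** *For both optimizers, $\Phi(\mu)=\mathbb E\operatorname{erf}(\mu Z)$ for a positive integrable random variable $Z$. In particular $\Phi$ is odd and strictly increasing. On $(0,\infty)$ it is strictly concave and $\Phi(\mu)\asymp\min\{1,\mu\}$.*

Proof. See Appendix B. $\square$

**True mini-batches.** The residual depends on the data, so the approximation must be uniform in $r$. It must also be finer than the Berry–Esseen error $B^{-1/2}$, which exceeds $v_n$ when $B\ll\sqrt n$. Put
$$\varepsilon=n^{-c/(40L)},\qquad \Lambda(J)=\sqrt{|J|\log(ed/|J|)} .$$
For $x\in\mathbb R^n$, let $\sigma(x)$ be its Euclidean distance to the cube $\{\|\cdot\|_\infty\le n^{-1/2}\log n\}$.

**Theorem 4.3 (Uniform Gaussian response).** *With high probability, the following holds for every $r\neq0$ with $\sigma(\hat r)\le\log^{-3}n$ and every $F\in\mathcal F(r)$. Write $\bar\sigma=\sigma(\hat r)+\varepsilon$.*

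*(G1) For every $J\subset[d]$, $\ \|(F-f(q))_J\|\le Cv_n(\sqrt n+\bar\sigma\Lambda(J))$.*

*(G2) There are $\tilde q,\vartheta\in\mathbb R^d$ with $F_j=(1+\vartheta_j)f(\tilde q_j)$ and $|\vartheta_j|\le C\bar\sigma$ for all $j$, and with $\|(\tilde q-q)_J\|\le\varepsilon$ whenever $|J|\le\varepsilon^8n$.*

*If $B=\infty$, read $f(0)$ as $0$ in (G1) and as any value in $[-1,1]$ in (G2).*

*Proof sketch. We compare the characteristic function of the batch gradient with that of a shifted Gaussian scale mixture. The difference is a weighted sum over samples, and the residual enters each row through a single scalar. A union bound over these scalars controls all residuals at once. Appendix B has the full proof.* $\square$

With $J=[d]$, (G1) says that the error on a typical coordinate is $o(v_n)$. Property (G2) controls the few coordinates that move fast.

## 5 Implicit regularization and test error

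The outcome of training is decided by a signal rate and a memorization rate,
$$R_{\rm sig}=\sqrt k\,v_k^L,\qquad R_{\rm mem}=\frac d{\sqrt n}\,\mathbb E\Big[|g|\,f\big(|g|/\sqrt n\big)^L\Big].$$
Put
$$\rho=R_{\rm mem}/R_{\rm sig},\qquad T=(R_{\rm sig}+R_{\rm mem})^{-1/L}.$$
Let $\delta=\exp(-(\log n)^{1/3})$. We stop at the first time $t_\delta$ at which $\sqrt{2\mathcal L}=\delta$.

**Theorem 5.1 (Exact trajectory and test error).** *Let the target be flat. With high probability, every expected flow satisfies*
$$\Big|\sqrt{2\mathcal L(\theta_t)}-\big(1-(t/T)^L\big)\Big|\le\sqrt\varepsilon,\qquad \Big\|\theta_t-\frac{(t/T)^L}{1+\rho}\,\theta^*\Big\|\le\sqrt\varepsilon$$
*for all $t$ with $(t/T)^L\le1-\delta/2$. Consequently $t_\delta=(1+o(1))T$ and*
$$\|\theta_{t_\delta}-\theta^*\|^2=\Big(\frac\rho{1+\rho}\Big)^2+o(1).$$

*Proof sketch. While the residual points along $y$, every coordinate of $w$ moves at a nearly constant speed. The support then fits a fraction $R_{\rm sig}t^L$ of the labels. The other coordinates fit a fraction $R_{\rm mem}t^L$, although their total norm is negligible. The difficulty is stability, because a tiny rotation of the residual can drive many spurious coordinates at full speed. A maximum principle shows that they are pushed back, at a cost of only $\sqrt{\log n}$ in the Grönwall constant. Appendix C has the full proof.* $\square$

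After rescaling time, the training curve is the same for every batch size, so its shape does not reveal whether anything is being learned. The limiting test error decreases along the path, so early stopping does not help. A learning-rate schedule only changes the clock of the flow.

**Corollary 5.2 (Dependence on the batch size).** *For all $B$,*
$$\rho\asymp\big(\min\{\max\{B,k\},n\}/B_\star\big)^{L/2},\qquad B_\star=n(nk/d^2)^{1/L}.$$
*If $B=o(n)$, then*
$$\rho\sim\rho_0\bigg(\frac{\Phi'(0)\sqrt{B/k}}{\Phi(\sqrt{B/k})}\bigg)^{L},\qquad \rho_0=\mathbb E|g|^{L+1}\,\frac dk\Big(\frac kn\Big)^{(L+1)/2}.$$

Proof. The first claim follows from $\Phi(\mu)\asymp\min\{1,\mu\}$. For the second, apply dominated convergence to $R_{\rm mem}$, using $\Phi(\mu)\le\Phi'(0)\mu$. $\square$

The location of the threshold does not require a flat target.

**Theorem 5.3 (Recovery and memorization).** *For any target in Assumption 3.3, with high probability every expected flow satisfies the following.*

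*(a) If $\rho\ge n^c$, then $t_\delta<\infty$ and $\sup_{t\le t_\delta}\|\theta_t\|=o(1)$, so the test error tends to $1$. This includes the full batch at every depth.*

*(b) If $\rho\le n^{-c}$, then $t_\delta<\infty$ and $\|\theta_{t_\delta}-\theta^*\|\le2\delta$.*

*(c) If $\rho\le n^{-c}$ and $B/k\to\infty$, then the features are learned in parallel:*
$$\sup_{t\le t_\delta}\big\|\theta_t-\operatorname{sign}(\theta^*)\odot\min\{t^L,|\theta^*|\}\big\|=o(1).$$

Proof. See Appendix C. $\square$

Table 1 restates the threshold as a sample size. Depth reduces the dependence on $d$, but it moves the dependence on $B$ towards linear.

| | $B\le k$ | $k\le B\le n$ | full batch |
|---|---|---|---|
| $L=2$ | $(d^2k)^{1/3}$ | $(d^2B^2/k)^{1/3}$ | no recovery |
| any $L$ | $k(d/k)^{2/(L+1)}$ | $(d^2B^L/k)^{1/(L+1)}$ | no recovery |

*Table 1: The sample size $n$ at which $\rho\asymp1$, within Assumption 3.3.*

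**Remark 5.4 (Range of the $L_{1+1/L}$ description).** The proof of Theorem 5.1 applies unchanged to $\dot w=f(q)$, for any odd nondecreasing $f$ that is positive and concave on $(0,\infty)$. This covers injected Gaussian or Cauchy noise of scale proportional to $\sqrt{\mathcal L}$. It also covers $f(x)=x$, which is the $L_{1+1/L}$ mirror flow of Jacobs & Burkholz (2026) and has $\rho=\rho_0$. By Corollary 5.2, true mini-batches have $\rho/\rho_0\to1$ if and only if $B/k\to0$.

**Remark 5.5 (Momentum).** For Muon, momentum acts as replacing $B$ by $\Gamma B$, and $\Gamma=39$ at $\beta_1=0.95$. For Adam, $\Phi(\mu)\to\mu/\sqrt{1+\mu^2}$ as $\beta_2\to1$, whatever the value of $\beta_1$. A long second-moment memory thus removes this effect of momentum.

**Remark 5.6 (Training time).** Suppose $k\ll B_\star$. Then $k^{1/(2L)}T$ has order $\sqrt{k/B}$ for $B\le k$, order $1$ for $k\le B\le B_\star$, and order $\sqrt{B_\star/B}$ for $B_\star\le B\le n$. The first bend is a critical batch size for speed, in the spirit of McCandlish et al. (2018). The renewed speed-up beyond $B_\star$ comes entirely from memorization.

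## 6 Discussion and conclusion

Mini-batch noise has two effects, and they end at different batch sizes. It makes the speeds of the true features proportional to their gradients, up to $B\asymp k$. It also keeps the spurious features slow enough for recovery, up to $B\asymp B_\star$. The second effect decides generalization. This shows how an optimizer can learn its features in parallel and still have a strong simplicity bias.

Our results concern diagonal networks, noiseless Gaussian data and vanishing step size, with the exact sign and with Adam's stability constant set to zero. They do not cover bounded batch sizes or times after $t_\delta$. Non-commuting matrix factors also remain open, because the expected matrix sign then depends on the other layers.

## References

- Aubin, Cellina (1984). *Differential Inclusions.* Springer.
- Baek, Song, Yun (2025). Implicit bias of per-sample Adam on separable data. arXiv:2510.26303.
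- Bernstein, Wang, Azizzadenesheli, Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. ICML.
- Braun, Hashimoto, Imaizumi (2026). Overfitting of spectral gradient descent. arXiv:2609.32270.
- Candès, Romberg, Tao (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*
- Compagnoni et al. (2025). Adaptive methods through the lens of SDEs. ICLR.
- Donhauser, Ruggeri, Stojanovic, Yang (2022). Fast rates for noisy interpolation require rethinking the effects of inductive bias. ICML.
- Dragutinović, Zhang, Ranganath (2026). To use or not to use Muon. arXiv:2603.00742.
- Even, Pesme, Gunasekar, Flammarion (2023). (S)GD over diagonal linear networks. NeurIPS.
- Feller (1971). *An Introduction to Probability Theory and Its Applications II.* Wiley.
- Jacobs, Burkholz (2026). From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868.
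- Jacobs, Zhou, Burkholz (2026). Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064.
- Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Keskar et al. (2017). On large-batch training for deep learning. ICLR.
- Kingma, Ba (2015). Adam: A method for stochastic optimization. ICLR.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces.* Springer.
- Li, Tang, Zou (2026). The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.
- McCandlish et al. (2018). An empirical model of large-batch training. arXiv:1812.06162.
- Muthukumar, Vodrahalli, Subramanian, Sahai (2020). Harmless interpolation of noisy data in regression. *IEEE JSAIT.*
- Paquette et al. (2026). Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.
- Rhee, Simon, Karkada (2026). Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509.
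- Srećković, Geiping, Orvieto (2025). Is your batch size the problem? arXiv:2506.12543.
- Tang, Zhang, Cao, Zou (2025). Understanding the generalization of stochastic gradient Adam in learning neural networks. arXiv:2510.11354.
- Vaškevičius, Kanade, Rebeschini (2019). Implicit regularization for optimal sparse recovery. NeurIPS.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. COLT.
- Xiao, Marshall, Agarwala, Paquette (2024). Exact risk curves of signSGD in high-dimensions. arXiv preprint.

## A Basic estimates and the small-step limit

Throughout, $n$ is large and $O(x)$ denotes a scalar or vector of norm at most $Cx$. Put $k'=\lfloor\varepsilon^8n\rfloor$, $M=\varepsilon^{-5}$ and $\hat y=y/\|y\|$. Then
$$k\le k'/2,\qquad M^{2L}\sqrt{n/d}\le n^{-c/4},\qquad \Lambda(J)\le C\sqrt{|J|\log n}.$$

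**The data.** A $p\times p'$ matrix with independent centered entries of bounded sub-Gaussian norm has operator norm at most $C(\sqrt p+\sqrt{p'}+t)$ with probability $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). This bound, its two-sided version (Theorem 4.6.1 there) and union bounds give the following with high probability.

- (D1) $\max|x_{ij}|\le\log n$ and $\sigma(\hat y)=0$. Any $n$ columns of $X$ are linearly independent.
- (D2) $\|X_J\|\le C(\sqrt n+\Lambda(J))$ for every set $J$ of columns. Every $k'\times k'$ submatrix of $X$ has norm at most $C\sqrt{k'\log n}$.
- (D3) $\|A_J^\top A_J-I\|\le\varepsilon$ whenever $|J|\le k'$.

Let $x$ be $k'$-sparse with $\|x\|\le2$. By (D2), the $k'$ largest entries of $Ax$ have norm at most $C\sqrt{k'\log n/n}$, so all other entries are at most $C\sqrt{\log n/n}$. Hence
$$\sigma(Ax)\le\varepsilon.\tag{A.1}$$

**The response.** The function $f$ is odd and nondecreasing, and $f(x)/x$ is nonincreasing for $x>0$. So for $\tau>0$ and $x\in\mathbb R$,
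$$|f(x)|\le f(\tau)(1+|x|/\tau),\qquad |f(x)-f(\tau)|\le2f(\tau)|x-\tau|/\tau.\tag{A.2}$$
If $x\ge\tau-\xi$ with $\xi\ge0$, and $|\vartheta|\le\frac12$, it follows that
$$(1+\vartheta)f(x)\ge f(\tau)\big(\tfrac12-3\xi/\tau\big).\tag{A.3}$$
For $B=\infty$ these hold with any value $f(0)\in[-1,1]$. By (A.2) and (D2),
$$\|f(q)_J\|\le Cv_n(\sqrt n+\Lambda(J)).\tag{A.4}$$

**Proof of Proposition 3.2.** The steps are bounded, so the interpolated paths are equi-Lipschitz. Let $d_m$ be the direction of step $m$, let $N=\lceil\eta^{-1/4}\rceil$, and let $\bar d_m$ be the conditional mean of $d_m$ given the history up to step $m-N$. The sequence $d_m-\bar d_m$ is a sum of $N$ bounded martingale difference sequences. By Doob's inequality, its contribution to the path is $O(N\sqrt\eta)=o(1)$ in probability.

During $N$ steps, $w$ moves by $o(1)$, and older gradients have total weight $o(1)$. The chain-rule factor is at least $\alpha^{L-1}$ and cancels from $\phi$. So the moment buffers differ by $o(1)$ from those obtained with parameters frozen at step $m-N$.

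Under such perturbations, and in $r\ne0$, the probability $\mathbb P(\sum_pa_pG_j^{(p)}>0)$ is lower semicontinuous and $\mathbb P(\sum_pa_pG_j^{(p)}\ge0)$ is upper semicontinuous. Adam's mean is continuous, since its denominator is almost surely positive. By compactness, $(r,\bar d_m)$ therefore lies within $o(1)$ of the graph of $\mathcal F$.

Uniform limits of such approximate solutions solve the inclusion (Aubin & Cellina, 1984, Theorem 1.4.1). The same theorem gives the limit $\alpha\to0$. $\square$

## B Proof of the mini-batch dynamics

**Proof of Lemma 4.2.** Only Adam needs a proof. Use $x^{-1/2}=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}e^{-\lambda x}d\lambda$ and put $\ell_p=(1+2\lambda b_p)^{-1}$. Gaussian integration gives
$$\Phi(\mu)=\frac\mu{\sqrt\pi}\int_0^\infty\lambda^{-1/2}\Big(\sum_pa_p\ell_p\Big)\prod_p\ell_p^{1/2}\;e^{-\mu^2z^2}d\lambda,\qquad z^2=\lambda\sum_pb_p\ell_p .$$
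The integral is finite even at $\mu=0$. Since $d(z^2)/d\lambda=\sum b_p\ell_p^2$, a change of variables gives
$$\Phi(\mu)=\frac2{\sqrt\pi}\int_0^\infty\mu e^{-\mu^2z^2}K\,dz,\qquad K=\frac{(\sum a_p\ell_p)(\sum b_p\ell_p)^{1/2}\prod\ell_p^{1/2}}{\sum b_p\ell_p^2}.$$
Put $\xi_p=b_p\ell_p$, and write $\langle\xi\rangle_\nu$ for its average with weights proportional to $\nu$. Then
$$\frac{d}{d\lambda}\log K=-2\langle\xi\rangle_{a\ell}-\langle\xi\rangle_{b\ell}-\sum_p\xi_p+4\langle\xi\rangle_{b\ell^2}.$$
As $p$ grows, $\xi_p$ and $a_p/b_p$ are nonincreasing and $\ell_p$ is nondecreasing. Hence
$$\langle\xi\rangle_{b\ell^2}\le\langle\xi\rangle_{b\ell}\le\langle\xi\rangle_{a\ell}\le\sum_p\xi_p,$$
and $K$ is nonincreasing. It is also integrable, with $K(0)=1$. Define $Z$ by $\mathbb P(Z>z)=K(z)$ and integrate by parts. $\square$

For $B=\infty$, Theorem 4.3 is immediate. Take $\tilde q=q$, and note that $q$ has fewer than $n$ zero entries by (D1). For the rest of this appendix, $B<\infty$.

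**Lemma B.1.** *On (D1), $\ |F_j|\le1$, $\ |F_j-\operatorname{sign}\mu_j|\le C\log n/|\mu_j|$ and $|\Phi(\mu)-\operatorname{sign}\mu|\le C/|\mu|$.*

*Proof.* We have $\operatorname{Var}G_j\le\log^2n$. For Muon the claims follow from Chebyshev's inequality.

For Adam, drop the index $j$ and put $V=\sum b_p(G^{(p)})^2$. Swapping two of the independent variables shows that $e_p=\mathbb E[(G^{(p)})^2/V]$ is nondecreasing in $p$. By Jensen's inequality and $\beta_1\le\beta_2$,
$$\mathbb E\phi^2\le\sum a_pe_p\le\sum b_pe_p=1 .$$
Next write $G^{(p)}=\mu(1+\xi_p)$. Since $|\phi|\le\sum a_p/\sqrt{b_p}\le C$,
$$|\phi-\operatorname{sign}\mu|\le C\sum a_p|\xi_p|+C\Big(\sum b_p\xi_p^2\Big)^{1/2}.$$
Take expectations, for batch noise and for Gaussian noise. $\square$

The next lemma provides the uniformity in the residual.

**Lemma B.2.** *Let $h:\mathbb R^2\to\mathbb C$ satisfy $\mathbb Eh(\tau,g)=0$ and $|h(\tau,x)|\le C(1+|x|)\max\{1,|x|/\log n\}$. Suppose $h$ is $n$-Lipschitz in $\tau$ for $|x|\le\log n$. With high probability, for all $\tau\in[-n^3,n^3]^n$, $\nu\in\mathbb R^n$ and $J\subset[d]$,*
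$$\Big\|\Big(\sum_i\nu_ih(\tau_i,x_{ij})\Big)_{j\in J}\Big\|\le C\|\nu\|\Lambda(J)+C\|\nu\|_1\sqrt{\log n}.$$

*Proof.* Multiply $h$ by $\mathbf 1\{|x|\le\log n\}$, subtract the new mean, and round each $\tau_i$ to a grid of mesh $n^{-C}$. On (D1) this changes each entry $h(\tau_i,x_{ij})$ by at most $1/d$.

For fixed $I\subset[n]$, $J$ and grid values $\tau_I$, the entries are now independent, centered and uniformly sub-Gaussian. For given sizes, there are at most $n^{C|I|}e^{\Lambda(J)^2}$ such choices. By a union bound, every $I\times J$ submatrix has norm at most $C(\Lambda(J)+\sqrt{|I|\log n})$.

As in Candès et al. (2006), sort $\nu$ by magnitude and cut it into blocks of size $p=\lceil\Lambda(J)^2/\log n\rceil$. Each block meets a submatrix of norm at most $C\Lambda(J)$. The norms of the blocks sum to at most $\|\nu\|+\|\nu\|_1/\sqrt p$. $\square$

Fix $\hat r$ with $\sigma:=\sigma(\hat r)\le\log^{-3}n$. All bounds below are uniform in $\hat r$. Put
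$$\gamma=\sqrt{B/n},\qquad\iota=\bar\sigma/\log n,\qquad\Xi=\min\{\gamma\sigma,\sigma^2\log n\}+n^{-1/2}\log^2n .$$
Call $x\in\mathbb C^d$ *small* if $\|x_J\|\le\log^Cn+C\,\Xi\Lambda(J)$ for all $J$. For example, $q$ is small by (D2). Since $v_n\asymp\min\{1,\gamma\}\ge n^{(c-1)/2}$,
$$\Xi\le Cv_n\bar\sigma,\qquad\log^Cn\le v_n\sqrt n,\qquad\Xi\sqrt{\log n}=o(\iota).\tag{B.1}$$
By the last bound, the entries of a small vector that exceed $\iota$ have total norm at most $\log^Cn$. In particular, at most $\log^Cn$ entries exceed $\log^{-3}n$. We write $d_K$ for the Kolmogorov distance.

**Lemma B.3.** *Fix $\beta\in[0,1)$. Put $m_p=\sqrt{1-\beta^2}\,\beta^p$, $H_j=\sum_pm_pG_j^{(p)}$ and $\bar\mu_j=\mathbb EH_j$. With high probability, for every such $\hat r$ there is a small vector $\kappa\ge0$ with*
$$d_K(H_j,\bar\mu_j+g)\le\kappa_j+C\iota,\qquad|\mathbb Eh(H_j)-\mathbb Eh(\bar\mu_j+g)|\le2\kappa_j+C\iota\min\{1,|\bar\mu_j|\}$$
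*for every nondecreasing $h:\mathbb R\to[-1,1]$ that is odd away from $0$.*

*Proof.* **Step 1: a symmetric comparison variable.** For $s\ge0$ put $\tau_i=s\hat r_i/\gamma$ and
$$\chi_j(s)=\frac1n\sum_ie^{\mathrm i\tau_ix_{ij}},\qquad\bar\chi(s)=\frac1n\sum_ie^{-\tau_i^2/2}.$$
The characteristic function of $H_j$ is $\hat H_j(s)=\prod_p\chi_j(m_ps)^B$.

Let $I=\{i:|\hat r_i|\le2n^{-1/2}\log n\}$, so that $\|\hat r_{I^c}\|\le2\sigma$. Apply $x(1-x/2)\le1-e^{-x}\le x$, using the lower bound only on $I$. This gives
$$\frac{s^2}2(1-4\sigma^2)\Big(1-\frac{s^2\log^2n}B\Big)\le B(1-\bar\chi(s))\le\frac{s^2}2.\tag{B.2}$$
Since $\bar\chi$ is decreasing, also
$$1-\bar\chi(s)\ge\tfrac1{16}\min\{s^2/B,\log^{-2}n\}.\tag{B.3}$$

Let $Y$ have characteristic function $\hat Y(s)=e^{-s^2/(2n^2)}\prod_p\bar\chi(m_ps)^B$. It is symmetric, with density at most $n$. By (B.2), $\hat Y(s)=\exp(-\frac{s^2}2(1+O(\iota)))$ for $s\le\log n$. For larger $s$, monotonicity gives $\hat Y(s)\le e^{-s^2/(2n^2)-(\log^2n)/4}$. Thus
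$$\int_0^\infty|\hat Y(s)-e^{-s^2/2}|\,(1+1/s)\,ds\le C\iota.\tag{B.4}$$

**Step 2: two small vectors.** Let $0<s\le n^2$. Write $\chi_j=\bar\chi+\mathrm isq_j/\sqrt B+E_j/B$, where
$$E_j=\sum_i\nu_ih_1(\tau_i,x_{ij}),\quad h_1(\tau,x)=\frac{e^{\mathrm i\tau x}-e^{-\tau^2/2}-\mathrm i\tau x}{|\tau|\min\{1,|\tau|\log n\}},\quad\nu_i=\min\{s\gamma|\hat r_i|,s^2\hat r_i^2\log n\}.$$
By Taylor's formula, $h_1$ (extended continuously to $\tau=0$) satisfies the hypotheses of Lemma B.2. We have $\|\nu\|_1\le s^2\log n$. Splitting over $I$ and $I^c$ gives $\|\nu\|\le C(s+s^2)\Xi$. So $E/(s+s^2)$ is small.

Put $D_j(s)=B|\chi_j-\bar\chi e^{\mathrm isq_j/\sqrt B}|$. For $s\le\sqrt B$, the inequality $|\bar\chi+\mathrm ix-\bar\chi e^{\mathrm ix}|\le x^2/2+(1-\bar\chi)|x|$ and (B.2) give $D_j\le|E_j|+Cs^2|q_j|$. So $D(s)/(s+s^2)$ is small for $s\le\sqrt B$.

Lemma B.2 with $h=e^{\mathrm i\tau x}-e^{-\tau^2/2}$ and $\nu_i=1/n$ shows that $(\chi_j(s)-\bar\chi(s))_j$ is small for all $s\le n^2$.

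**Step 3: low frequencies.** Put $U_j(s)=|\hat H_j(s)-e^{\mathrm is\bar\mu_j}\hat Y(s)|\le2$. For $s\le\log n$, let $\bar D_j=\sum_pD_j(m_ps)$. Then $\bar D/(s+s^2)$ is small.

Call $j$ *exceptional at $s$* if $\bar D_j>1$. There are at most $\log^Cn$ such $j$, and none if $s\le1/n$. For all other $j$, the ratio of $\hat H_j(s)$ to $e^{\mathrm is\bar\mu_j}\prod_p\bar\chi(m_ps)^B$ differs from $1$ by at most $e^{2\bar D_j}-1$. Hence
$$U_j(s)\le C\bar D_je^{-s^2/4}+s^2/n^2 .$$

**Step 4: high frequencies.** For $\log n<s\le n^2$ put $s'=m_0s$. Call $j$ *exceptional at $s$* if $|\chi_j(s')|>\frac12(1+\bar\chi(s'))$. By (B.3), this forces

- $D_j(s')\ge s'^2/(32\log^2n)$ if $s'\le\sqrt B$;
- $|\chi_j(s')-\bar\chi(s')|\ge1/(32\log^2n)$ if $s'>\sqrt B$.

By Step 2 there are at most $\log^Cn$ such $j$. For all other $j$, $|\hat H_j(s)|\le e^{-B(1-\bar\chi(s'))/2}$, and so $U_j(s)\le n^{-2}$.

**Step 5: inversion.** Esseen's smoothing inequality (Feller, 1971, XVI.3), with cutoff $n^2$ and density bound $n$, gives
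$$\kappa_j:=d_K(H_j,\bar\mu_j+Y)\le C\int_0^{n^2}U_j(s)\frac{ds}s+\frac Cn .$$
By Minkowski's inequality and Steps 3 and 4, $\kappa$ is small. The exceptional coordinates contribute at most $\log^Cn\int_{1/n}^{n^2}ds/s$ to its norm.

Fourier inversion and (B.4) give $d_K(Y,g)\le C\iota$, which proves the first claim.

For the second, replacing $H_j$ by $\bar\mu_j+Y$ costs at most $2\kappa_j$. Almost everywhere, $h$ is a mixture with mass at most one of the functions $h_x=\frac12[\operatorname{sign}(\cdot-x)+\operatorname{sign}(\cdot+x)]$. For these,
$$\mathbb Eh_x(\mu+Y)=\frac2\pi\int_0^\infty\frac{\sin(s\mu)\cos(sx)}s\,\hat Y(s)\,ds,$$
and likewise with $g$ in place of $Y$. Now use (B.4) and $|\sin(s\mu)|\le\min\{1,s|\mu|\}$. $\square$

**Proof of Theorem 4.3.** We first find a small vector $\kappa'\ge0$, vanishing wherever $|\mu_j|\ge\varepsilon^{-1}\log n$, such that
$$|F_j-\Phi(\mu_j)|\le C\bar\sigma|\Phi(\mu_j)|+\kappa_j'.\tag{B.5}$$
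For $|\mu_j|\ge\varepsilon^{-1}\log n$ this follows from Lemma B.1. Consider the other coordinates. For Muon, apply Lemma B.3 with $\beta=\beta_1$ and $h=\operatorname{sign}$.

For Adam, apply Lemma B.3 with $\beta=0$, and write
$$F_j=\sum_p\frac{a_p}{\sqrt{b_p}}\,\mathbb E\,h_{V_p}(G_j^{(p)}),\qquad h_V(x)=\frac{\sqrt{b_p}\,x}{\sqrt{b_px^2+V}},\qquad V_p=\sum_{p'\ne p}b_{p'}(G_j^{(p')})^2 .$$
In each expectation, replacing $G_j^{(p)}$ by $\mu_j+g$ costs at most $2\kappa_j+C\iota\min\{1,|\mu_j|\}$. The map $V\mapsto\mathbb Eh_V(\mu_j+g)$ is monotone and bounded by $\min\{1,|\mu_j|\}$, as one sees by pairing $x$ with $-x$. So it remains to bound the Kolmogorov distance between $V_p$ and its Gaussian counterpart.

Replace the first $C\log n$ variables of $V_p$ one at a time, each at cost $2(\kappa_j+C\iota)$. In both models the remaining tail has mean at most $n^{-2}$. The Gaussian head has a $\frac12$-Hölder distribution function, so the tails cost $C/n$. Altogether,
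$$|F_j-\Phi(\mu_j)|\le C\kappa_j+C(\kappa_j+\iota)\log n\cdot\min\{1,|\mu_j|\}.$$
This gives (B.5) with $\kappa_j'=C\kappa_j(1+\mathbf 1\{\kappa_j>\iota\}\log n)$. That vector is small by the observation after (B.1).

Property (G1) follows from (B.5), (B.1) and (A.4).

For (G2) we choose $\tilde\mu_j=\sqrt B\,\tilde q_j$ in three cases.

- If $\kappa_j'\le\varepsilon$ and $|\mu_j|\ge1$, take $\tilde\mu_j=\mu_j$.
- If $\kappa_j'\le\varepsilon$ and $|\mu_j|<1$, absorb the additive error in (B.5) by shifting $\mu_j$ by $O(\kappa_j')$. This is possible because $\Phi'$ is bounded below on $[-2,2]$.
- If $\kappa_j'>\varepsilon$, solve $\Phi(\tilde\mu_j)=(1-\varepsilon)F_j$. Lemma B.1 gives $|\tilde\mu_j|\le C/\varepsilon$, and here $|\mu_j|<\varepsilon^{-1}\log n$.

In all cases $|\vartheta_j|\le C\bar\sigma$ and $|\tilde\mu_j-\mu_j|\le C\varepsilon^{-2}\kappa_j'\log n$. Since $\Xi\le C\sqrt{B/n}$, for $|J|\le k'$ we get
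$$\|(\tilde q-q)_J\|\le\varepsilon^{-2}(B^{-1/2}+\varepsilon^4)\log^Cn\le\varepsilon.\qquad\square$$

## C Proof of the test error

Let $\psi_W(x)$ denote $\psi$ applied after clipping $x$ to $[-W,W]$. We use the caps
$$W_S=2(c\sqrt k)^{-1/L}\ \text{ on }S,\qquad W=Mv_nT\ \text{ off }S .$$
Split $\theta=\theta^{\rm sig}+\theta^{\rm mem}+\zeta$. Here $\theta^{\rm sig}$ equals $\psi_{W_S}(w)$ on $S$, $\theta^{\rm mem}$ equals $\psi_W(w)$ off $S$, and both vanish elsewhere. The excess $\zeta$ is supported on the set $\mathcal O$ of coordinates above their cap.

Put $\varphi(x)=f(x/\sqrt n)/v_n$. Then $\min\{1,|x|\}\le|\varphi(x)|\le1+|x|$, so $R_{\rm mem}\asymp dv_n^L/\sqrt n$. Using $R_{\rm mem}T^L=\rho/(1+\rho)$ and $\|A\|\le C\sqrt{d/n}$, we obtain
$$\|\theta^{\rm mem}\|\le\sqrt d\,W^L\le\varepsilon,\quad\|A\theta^{\rm mem}\|\le CM^L\rho,\quad v_kT=k^{-\frac1{2L}}(1+\rho)^{-\frac1L}\le W_S/2.\tag{C.1}$$

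Call $[0,t]$ *regular* if $t\le T/\sqrt\varepsilon$ and if $r\ne0$ and $\sigma(\hat r)\le\log^{-3}n$ throughout it. On a regular interval, (G1) and (A.4) give
$$\|w_J\|\le Cv_nt(\sqrt n+\Lambda(J)).\tag{C.2}$$
For $J=\mathcal O\setminus S$ the left side is at least $W\sqrt{|J|}$, which forces $|J|\le C\varepsilon^9n$. Hence $|S\cup\mathcal O|\le k'$, and both (D3) and (G2) apply to $S\cup\mathcal O$.

**Lemma C.1 (Maximum principle).** *Let $[0,t]$ be regular and $E>0$. Suppose that at almost every time in it there is a vector $\xi\ge0$ with $\|\xi\|\le E$ and*
$$\|r\|\operatorname{sign}(w_j)\,\tilde q_j\le-|\zeta_j|+\xi_j\qquad(j\in\mathcal O).$$
*Then $\|\zeta_t\|\le CE\sqrt{\log n}$.*

*Proof.* Treat $S$ and its complement separately, and let $W'$ be the relevant cap. Put $x_j=(|w_j|-W')_+$. Then $|\zeta_j|=P(x_j)$, where $P(x)=(W'+x)^L-W'^L$. Let $K_p$ be the sum of the $p$ largest $x_j$, and put $\tau_p=P^{-1}(7E/\sqrt p)$.

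We show by induction on $p$, starting from $K_0=0$, that $K_p\le\tau_1+\dots+\tau_p$ throughout $[0,t]$. Consider a time at which this fails for $p$. By the bound for $p-1$, each of the $p$ largest $x_j$ exceeds $\tau_p$, and so has $|\zeta_j|>7E/\sqrt p$. Apply (A.3) to these coordinates with $\tau=7E/(\sqrt p\,\|r\|)$. At almost every such time,
$$-\dot K_p\ge f(\tau)\sum_j\Big(\frac12-\frac{3\sqrt p\,\xi_j}{7E}\Big)\ge f(\tau)\,p\Big(\frac12-\frac37\Big)>0 .$$
Since $K_p$ is absolutely continuous and starts at $0$, it never exceeds the bound.

By concavity of $P^{-1}$, $\tau_i\le\sqrt{p/i}\,\tau_p$ for $i\le p$. So the $p$-th largest $x_j$ is at most $K_p/p\le2\tau_p$. As $P(2x)\le2^LP(x)$, the $p$-th largest $|\zeta_j|$ is at most $CE/\sqrt p$. Sum the squares over $p\le d$. $\square$

Define
$$\mathcal E_t=\varepsilon+\frac1T\int_0^t\|\hat r_s-\hat y\|\,ds .$$
By (D1), $\sigma(\hat r)\le\|\hat r-\hat y\|$. Hence $\frac1T\int_0^t\bar\sigma\,ds\le\mathcal E_t$ for $t\le T$.

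**Lemma C.2 (Memorization).** *With high probability, for every expected flow and every regular $[0,t]$ with $t\le T$,*
$$A\theta_t^{\rm mem}=R_{\rm mem}t^L\,\hat y+O(\mathcal E_t).$$

*Proof.* Let $z_j$ be the columns of $X$ and $\omega_j=w_{t,j}/(v_nT)$. Then
$$A\theta^{\rm mem}_t=\frac{d(v_nT)^L}{\sqrt n}\cdot\frac1d\sum_{j\notin S}z_j\psi_M(\omega_j),$$
and the prefactor is at most $C$. We show that the average equals $(t/T)^L\,\mathbb E[g\,\psi(\varphi(g))]\,\hat y+O(\mathcal E_t)$. By (D2), $\|\frac1d\sum_jz_jx_j\|\le C\|x\|/\sqrt d$ for all $x$. In particular, adding the terms $j\in S$ costs $CM^L\sqrt{k/d}\le\varepsilon$.

**Step 1: replacing the true velocities.** Put $\bar\omega(z)=\frac1T\int_0^t\varphi(\langle\hat r_s,z\rangle)\,ds$. By (G1), the $p$-th largest of the numbers $|\omega_j-\bar\omega(z_j)|^2$ is at most $C(n/p+\mathcal E_t^2\log(ed/p))$. By (C.2) and (A.4), the $p$-th largest of the numbers $\omega_j^2+\bar\omega(z_j)^2$ is at most $C(n/p+\log(ed/p))$. The rearrangement inequality gives
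$$\sum_j|\psi_M(\omega_j)-\psi_M(\bar\omega(z_j))|^2\le C\sum_{p=1}^d\Big(\frac np+\mathcal E_t^2\log\frac{ed}p\Big)\min\Big\{M^2,\frac np+\log\frac{ed}p\Big\}^{L-1}.$$
The right side is at most $C(M^{2L}n+\mathcal E_t^2d)$. So replacing $\omega_j$ by $\bar\omega(z_j)$ costs $O(\mathcal E_t)$.

**Step 2: a law of large numbers over all paths.** Let $\mathcal H$ be the class of mixtures, with mass at most one, of the functions $\varphi(\langle u,\cdot\rangle)$ with $\|u\|=1$. It contains $\bar\omega$. We claim that with high probability, for $z\sim N(0,I_n)$,
$$\sup_{h\in\mathcal H}\Big\|\frac1d\sum_jz_j\psi_M(h(z_j))-\mathbb E\,z\,\psi_M(h(z))\Big\|\le\varepsilon .$$

Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is $\varphi$ applied after clipping to $[-1,1]$. Then $\varphi_1$ is bounded and monotone, so it is a constant plus a mixture of indicators of half-lines. The remainder $\varphi_2$ is $1$-Lipschitz.

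We use two standard facts. Half-spaces in $\mathbb R^n$ have Rademacher complexity at most $C\sqrt{n/d}$ on $d$ points (Vershynin, 2018, Section 8.3). Composition with a $K$-Lipschitz map that fixes $0$ multiplies the complexity by at most $2K$ (Ledoux & Talagrand, 1991, Theorem 4.12). Since mixtures do not increase the complexity, that of $\mathcal H$ is at most $C\sqrt{n/d}$.

Test the claim against a unit vector $\xi$, and clip $\langle\xi,z\rangle$ to $[-M,M]$. By (D2), the entries of $X^\top\xi$ that exceed $M$ have norm at most $C\sqrt n$. So clipping changes the empirical mean by at most $CM^L\sqrt{n/d}$. It changes the Gaussian mean by $o(\varepsilon)$.

We now have a product of two bounded classes. By the identity $4xy=(x+y)^2-(x-y)^2$ and contraction, its complexity is at most $CM^{2L}\sqrt{n/d}=o(\varepsilon)$. Symmetrization and Markov's inequality prove the claim.

**Step 3: straightening the path.** Put $\omega^0(z)=(t/T)\varphi(\langle\hat y,z\rangle)$. For a unit vector $\xi$,
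$$\big|\mathbb E\langle\xi,z\rangle(\psi_M(\bar\omega)-\psi_M(\omega^0))\big|\le\frac1T\int_0^t\mathbb E\big[Q\,|\varphi(\langle\hat r_s,z\rangle)-\varphi(\langle\hat y,z\rangle)|\big]ds,$$
where $Q=L|\langle\xi,z\rangle|(|\bar\omega|+|\omega^0|)^{L-1}$.

Condition on the projection $z'$ of $z$ onto a plane containing $\hat r_s$ and $\hat y$. The inequalities of Minkowski and Hölder give $\mathbb E[Q\mid z']\le C(1+\|z'\|)^L$. On the circle $\|z'\|=R$, the function $\varphi(\langle\hat y,z'\rangle)$ has total variation at most $4(1+R)$, and $\varphi(\langle\hat r_s,z'\rangle)$ is a rotation of it. Their mean absolute difference on this circle is therefore at most $C(1+R)\|\hat r_s-\hat y\|$. So the right side is $O(\mathcal E_t)$.

Finally, $\mathbb E\,z\,\psi_M(\omega^0)=(t/T)^L\,\mathbb E[g\,\psi(\varphi(g))]\,\hat y+O(\varepsilon)$ by rotation invariance and the Gaussian tail bound. $\square$

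**Proof of Theorem 5.1 and Theorem 5.3(a).** Put $\lambda_t=1-(t/T)^L$. Work on the largest initial interval on which
$$\lambda_t\ge\delta/2,\qquad\|r_t-\lambda_t\hat y\|\le\sqrt\varepsilon,\qquad\|\zeta_t\|\le1 .$$
It has positive length by (D3). It is regular, because $\|\hat r-\hat y\|\le2\|r-\lambda\hat y\|/\lambda\le4\sqrt\varepsilon/\delta$.

We first show that
$$\theta_t^{\rm sig}=R_{\rm sig}t^L\theta^*+O(\mathcal E_t),\qquad\|\theta^*_{\mathcal O}\|\le C\mathcal E_t.\tag{C.3}$$
By (D3) and (G2), $\|\tilde q_S-\theta_S^*\|\le C(\varepsilon+\|\hat r-\hat y\|)$.

For a flat target, (A.2) gives $|\dot w_j-f(\theta_j^*)|\le Cv_k(\bar\sigma+\sqrt k\,|\tilde q_j-\theta_j^*|)$ on $S$. Integrating and using (C.1),
$$\|w_S-tf(\theta_S^*)\|\le C\sqrt k\,W_S\,\mathcal E_t .$$
The map $\psi_{W_S}$ has Lipschitz constant at most $C/(\sqrt k\,W_S)$, and $\psi(tf(\theta_S^*))=R_{\rm sig}t^L\theta_S^*$. This gives the first part of (C.3). Since $tv_k\le W_S/2$, we also get $|\mathcal O\cap S|\le Ck\mathcal E_t^2$, which gives the second.

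For a general target with $\rho\ge n^c$, (A.2) gives $\|\dot w_S\|\le C\sqrt k\,v_k$. By (C.1), $\|w_S\|\le C\sqrt k\,W_S\,\varepsilon$. Also $R_{\rm sig}t^L\le1/\rho\le\varepsilon$. So (C.3) follows in the same way.

Now combine (C.3), Lemma C.2 and $A\theta^*=\hat y+O(\varepsilon)$:
$$r_t=\lambda_t\hat y-A\zeta_t+O(\mathcal E_t).\tag{C.4}$$
Multiply by $A_{\mathcal O}^\top$. By (D3) and (C.3), $A_{\mathcal O}^\top\hat y=O(\mathcal E_t)$. So (D3) and (G2) give $\|r\|\tilde q_{\mathcal O}=-\zeta_{\mathcal O}+O(\mathcal E_t)$. Since $\mathcal E$ is nondecreasing, Lemma C.1 yields
$$\|\zeta_t\|\le C\sqrt{\log n}\,\mathcal E_t .$$
Inserting this into (C.4),
$$T\dot{\mathcal E}_t=\|\hat r_t-\hat y\|\le C\sqrt{\log n}\;\mathcal E_t/\lambda_t .$$
We have $\frac1T\int_0^tds/\lambda_s\le\log(2L/\delta)$. By Grönwall's inequality,
$$\mathcal E_t\le\varepsilon\exp\big(C(\log n)^{5/6}\big)=\varepsilon\,n^{o(1)} .$$

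So the second and third conditions defining the interval hold strictly, and the interval extends until $\lambda_t=\delta/2$. This proves the bound on the loss. The bound on $\theta_t$ follows from (C.1), (C.3), the bound on $\zeta$ and $R_{\rm sig}T^L=1/(1+\rho)$. When $\rho\ge n^c$, it reads $\|\theta_t\|=o(1)$. For the full batch, $\rho\asymp d/\sqrt{nk}\ge n^{3c/2}$. $\square$

**Proof of Theorem 5.3(b).** Work on the largest initial subinterval of $[0,T/\delta^3]$ on which
$$\|r\|\ge\delta,\qquad\|\zeta\|\le1,\qquad\sigma(\hat r)\le\log^{-3}n .$$
It is regular. Put $\Delta=\theta^*-\theta^{\rm sig}$, so that $\|\Delta\|_\infty\le C/\sqrt k$. Since $\rho\le n^{-c}$, (C.1) gives
$$r=A(\Delta-\zeta)+O(\varepsilon).$$
Hence $\|r\|\le C$ and $\|\Delta-\zeta\|=(1+o(1))\|r\|$. By (A.1), $\sigma(\hat r)\le C\varepsilon/\delta$.

By (D3) and (G2), $\|r\|\tilde q=\Delta-\zeta+O(\varepsilon)$ on $S\cup\mathcal O$. On $\mathcal O$ we have $\operatorname{sign}(w_j)\Delta_j\le0$, because $\psi(W_S)\ge\|\theta^*\|_\infty$. Lemma C.1 then gives $\|\zeta\|\le C\varepsilon\sqrt{\log n}$. So the interval can end only at $\|r\|=\delta$ or at time $T/\delta^3$. Moreover $\|\Delta\|\ge\delta/2$, and
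$$\xi:=\|r\|\tilde q_S-\Delta_S\quad\text{satisfies}\quad\|\xi\|\le C\varepsilon\sqrt{\log n}.$$

Let $w^*=\psi^{-1}(\theta^*)$ and
$$\mathcal D=\sum_{j\in S}\int_{w_j^*}^{w_j}(\psi_{W_S}(x)-\theta_j^*)\,dx\ \ge0 .$$
Initially $\mathcal D\le C\sqrt k\,W_S$. Concavity of $f$ gives $v_k\sqrt k\,|\Delta_j|/C\le f(|\Delta_j|/\|r\|)\le Cv_k/\delta$. Applying (A.3) to each $j$ with $\Delta_j\neq0$,
$$-\dot{\mathcal D}=\sum_j\Delta_j\dot w_j\ge\sum_jf\Big(\frac{|\Delta_j|}{\|r\|}\Big)\Big(\frac{|\Delta_j|}2-3|\xi_j|\Big)\ge v_k\sqrt k\Big(\frac{\|\Delta\|^2}C-\frac{C\|\xi\|}\delta\Big).$$
The right side is at least $v_k\sqrt k\,\delta^2/C$. So the interval has length at most $CW_S/(v_k\delta^2)\le CT/\delta^2$, and it ends at $t_\delta$. At that time $\|\theta-\theta^*\|\le\|\Delta-\zeta\|+\varepsilon\le2\delta$. $\square$

**Proof of Theorem 5.3(c).** Keep the notation of (b) and fix $\tau\in(0,\frac12)$. For $j\in S$ put
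$$w_j^0=\operatorname{sign}(w_j^*)\min\{t,|w_j^*|\},\qquad e_j=|w_j-w_j^0| .$$
Suppose $e_j>\tau W_S$. Since $|w_j|\le t$, the difference $w_j^*-w_j$ has the sign of $w_j^0-w_j$ and at least its size. Also $|w_j^*|\le W_S/2$. So $\Delta_j$ has that sign, and $|\Delta_j|\ge\tau^L/(C\sqrt k)$.

If also $|\xi_j|\le|\Delta_j|/2$, then (G2) and $B/k\to\infty$ show that $w_j$ moves towards $w_j^0$ at speed $1-o(1)$. In this case $\dot e_j\le o(1)$ for $t\le W_S$, and $\dot e_j\le0$ afterwards, when $w^0$ is at rest. At each time, at most $\varepsilon k$ of the coordinates with $e_j>\tau W_S$ violate the condition on $\xi_j$. For these, $\dot e_j\le2$.

Integrating up to $t_\delta\le CW_S/\delta^2$ gives $\sum_je_j\le(\tau+o(1))kW_S$. Therefore
$$\|\theta^{\rm sig}_S-\psi(w^0)\|^2\le\frac C{kW_S}\sum_je_j\le C\tau+o(1).$$
Since $\tau$ is arbitrary and $\|\theta^{\rm mem}+\zeta\|=o(1)$, the claim follows. $\square$
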